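# Algorithmic detectability of higher-order networks under arbitrary parameter uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge types add information to a network, but they also add parameters that must be learned along with the communities. We determine the computational cost of this in the labeled stochastic blockmodel with bounded signal strength, for any fixed number of modules and an arbitrary prior on the affinity matrices. Measured against low-degree polynomials, one algorithm is optimal for all priors. It guesses the parameters by averaging a bounded number of draws from the prior, repeats, and selects a result by cross-validation. Whenever a polynomial of degree $D\le N^{1/16}$ detects the modules of a network with $N$ vertices, this algorithm does so in time $(Ne^D)^{O(1)}$, after an arbitrarily small increase of the edge density. Up to this margin, a set of two-module models is feasible in the low-degree sense exactly when a polyhedron with polynomially many facets separates it from the Kesten–Stigum ellipsoid.

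---

Imagine a set of people observed through many kinds of relations, such as who works, travels or quarrels with whom. Some relations run mostly within social groups, some run between them, and some are unrelated to them. If we knew the role of each relation, we could weight the edges accordingly and look for the groups. If we knew the groups, we could find the role of each relation by counting. Usually we know neither.

Kawamoto [1,2] studied this difficulty for the expectation–maximization (EM) algorithm with belief propagation. His stability analysis predicts that the algorithm fails inside a polytope in the parameter space. Its facets are tangent to the ellipsoid inside which detection fails even with known parameters. As a result, adding an edge type can destroy detectability.

Is this infeasibility a defect of one algorithm, or a property of the problem? More generally, given whatever we know about the parameters in advance, how much computation does detection require? We answer these questions for every prior, with low-degree polynomials as the model of computation for the lower bound. The tangent polytope turns out to be the general picture, and the amount of computation determines how many facets it can have.

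We consider $N$ vertices with independent uniform module assignments $\sigma_i\in\{1,\dots,q\}$. Given $\sigma$, the entries $A_{ij}\in\{0,\dots,p\}$, $i<j$, are independent. The value $0$ denotes a non-edge, and

$$
\Pr(A_{ij}=\alpha\mid\sigma)=\frac{c_\alpha}{N}\bigl(1+q\,\theta_\alpha(\sigma_i,\sigma_j)\bigr),\qquad \alpha\ge1. \tag{1}
$$

The average degrees $c_\alpha>0$ are known. The unknown parameter $\theta=(\theta_1,\dots,\theta_p)$ consists of symmetric $q\times q$ matrices with zero row sums, so that expected degrees do not reveal the modules. These matrices need not commute. We allow $p\le N$ and $c=\sum_\alpha c_\alpha=O(N^{1/4})$.

Put $\langle w,\theta\rangle=\sum_\alpha c_\alpha\operatorname{tr}(w_\alpha\theta_\alpha)$, with norm $\|\cdot\|$. The parameter space $\mathcal P$ is the convex set on which $\|\theta\|\le K$ and $1+q\theta_\alpha(x,y)\ge\kappa$ for all $\alpha,x,y$. Adding $1/q$ to every entry of $\theta_\alpha$ gives a stochastic matrix, so $\|\theta_\alpha\|_{\rm op}\le1$. We fix $q\ge2$, $K\ge1$, $\kappa\in(0,1)$ and a margin $\epsilon\in(0,1/2)$. The letter $C$ denotes constants that depend only on these and may change from line to line. Throughout, $N$ is large, and time counts arithmetic operations.

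An algorithm outputs a bipartition $\hat s\in\{\pm1\}^N$. It *detects* the modules if the expectation of

$$
\operatorname{ov}(\hat s)=\max_y\Bigl|\frac1N\sum_j\hat s_j\,(q\mathbf 1[\sigma_j=y]-1)\Bigr|
$$

stays bounded away from zero. Such an output predicts better than chance whether two random vertices share a module. For the lower bound we therefore put $\Gamma=q\mathbf 1[\sigma_1=\sigma_2]-1$, draw $\theta$ from a prior $\mu$ independently of $\sigma$, and define

$$
\operatorname{Corr}_D(\mu)=\sup_f\frac{\mathbb E[f(A)\Gamma]}{\sqrt{\mathbb E f(A)^2\;\mathbb E\Gamma^2}} .
$$

Here $f$ ranges over polynomials of degree at most $D$ in the indicators $\mathbf 1[A_{ij}=\alpha]$, and may depend on $\mu$. The vanishing of this quantity for some $D\gg\log N$ is the standard evidence against polynomial-time estimation [3,4].

For $q=2$ and known parameters, the detectability threshold is the Kesten–Stigum ellipsoid $\|\theta\|=1$. This was conjectured in Ref. [5] and proved in Refs. [6,7]. Sohn and Wein [4] proved the sharp bound on $\operatorname{Corr}_D$ for one edge type with known parameters, and Li [8] gave conditional bounds for multilayer models with known parameters. The closest result on unknown parameters is due to Lei, Zhang and Zhu [9]. They treat one prior, in which the layers are randomly assortative or disassortative, and locate its computational threshold up to logarithmic factors through a low-degree testing bound. These results do not say which priors are feasible in general.

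To state the answer, we define for an estimate $w$ and a parameter $\theta$

$$
T(w,\theta)=\sum_\alpha c_\alpha\,w_\alpha\otimes\theta_\alpha,\qquad
\lambda_{\rm iso}(w,\theta)=\|T(w,\theta)\|_{\rm op},\qquad
\lambda_{\rm b}(w)=\sqrt{\lambda_{\rm iso}(w,w)} .
$$

The symmetric matrix $T(w,\theta)$ is bilinear, and $\lambda_{\rm iso}(w,\theta)\le\|w\|\|\theta\|$. For $q=2$ we have $\lambda_{\rm iso}=|\langle w,\theta\rangle|$ and $\lambda_{\rm b}=\|w\|$. These are the isolated eigenvalue and the band radius of the weighted non-backtracking matrix in Ref. [1]. We say that $w\in\mathcal P$ *covers $\theta$ at level $\ell$* if

$$
\lambda_{\rm b}(w)\ge \ell\qquad\text{and}\qquad\lambda_{\rm iso}(w,\theta)\ge \ell\,\lambda_{\rm b}(w). \tag{2}
$$

A list $W\subset\mathcal P$ covers $\theta$ if one of its members does.

**Theorem 1.** *There is an algorithm that, given $A$ and a list $W$ with $\log|W|=o(N)$, runs in time $|W|N^C$ and achieves $\mathbb E\operatorname{ov}(\hat s)\ge1/C$ for every $\theta\in\mathcal P$ that $W$ covers at level $1+\epsilon$.*

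Our main result is the converse. Low-degree polynomials can succeed only when a short random list covers the parameter.

**Theorem 2.** *There are constants $m$ and $C$, depending only on $q,K,\kappa,\epsilon$, with the following property. Let $\mu$ be any prior on $\mathcal P$, and let $1\le D\le N^{1/16}$. Let $W$ consist of $\lceil(Ne^D)^C\rceil$ independent estimates, each the average of $m$ independent draws from $\mu$. Then, for $\theta\sim\mu$ independent of $W$,*

$$
\operatorname{Corr}_D(\mu)^2\le4\Pr(W\text{ covers }\theta\text{ at level }1-\epsilon)+CN^{-7/16}. \tag{3}
$$

Multiplying every $c_\alpha$ by $(1+\epsilon)^2/(1-\epsilon)^2$ turns level $1-\epsilon$ into level $1+\epsilon$. Hence, if $\operatorname{Corr}_D(\mu)$ stays bounded away from zero, the modules of the slightly denser network can be detected in time $(Ne^D)^{O(1)}$, using only samples from $\mu$. This is polynomial for $D=O(\log N)$, whereas a polynomial of that degree may have $N^{\Omega(D)}$ terms.

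We first give the algorithm. Self-avoiding walks, color coding [10] and cross-validation were brought together for blockmodels by Hopkins and Steurer [11]. For $q=2$ and a single estimate, the condition $\lambda_{\rm iso}>\lambda_{\rm b}$ is essentially that of Ref. [7]. We need matrix weights that may differ from the true parameters.

*Proof of Theorem 1.* Move each edge independently, with probability $\eta=\epsilon/(1+\epsilon)$, to a test graph $A''$, and call the remainder $A'$. For $w\in W$, put $w_0=0$ and

$$
Y_{ij}=w_{A'_{ij}}-\frac{1-\eta}N\sum_\alpha c_\alpha w_\alpha,\qquad
Y''_{ij}=w_{A''_{ij}}-\frac{\eta}N\sum_\alpha c_\alpha w_\alpha .
$$

Let $\tau=1/(1+\epsilon/2)$, and let $k$ be the least odd integer with $\tau^k\le1/N$. For a self-avoiding path $P$ in the complete graph, let $Y^P$ be the ordered product of the matrices $Y$ along $P$.

Draw $\lceil e^{k+1}\rceil$ independent uniform colorings of the vertices with $k+1$ colors. For a path $P$ of length $k$, count the colorings that give its vertices distinct colors, and let $\xi_P$ be this count divided by its mean. The mean is at least one, so $\mathbb E\xi_P^2\le2$. Dynamic programming over color sets computes, in time $N^C$, all the matrices

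$$
Z_{ij}=\sum_{P:\,i\to j,\ |P|=k}\xi_PY^P,\qquad i<j .
$$

Each $w$, matrix entry $(a,b)$ and real threshold $t$ gives a candidate $S_{ij}=S_{ji}=\operatorname{sgn}(Z_{ij}(a,b)-t)$, where $\operatorname{sgn}0=1$ and $S_{ii}=1$. There are at most $q^2N^2|W|$ distinct candidates. The algorithm selects the one with the largest score $\sum_{i<j}S_{ij}Y''_{ij}(a,b)$ and outputs a uniformly random row of it.

*A good candidate exists.* Let $w$ cover $\theta$. Write $T=(1-\eta)T(w,\theta)$ and $\lambda=\|T\|_{\rm op}$, and let $T[x,y]$ be the block obtained by fixing the indices of the second tensor factor. By Eq. (2), $\lambda\ge\lambda_{\rm b}(w)\ge1$. Moreover,

$$
\mathbb E[Y_{ij}\mid\sigma]=\frac qN\,T[\sigma_i,\sigma_j],\qquad
\|\mathbb E\,Y_{ij}\otimes Y_{ij}\|_{\rm op}\le\frac{(1-\eta)\lambda_{\rm b}(w)^2}{N}+\frac{c^2}{N^2}\le\frac{\tau\lambda^2}N .
$$

Because the row sums of $\theta_\alpha$ vanish, the entries of $A'$ along a path are independent once $\sigma$ is averaged out. Thus a path $P$ of length $k'$ with end modules $x,y$ satisfies

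$$
\mathbb E[Y^P\mid x,y]=qN^{-k'}T^{k'}[x,y],\qquad
\mathbb E[\|Y^P\|_F^2\mid x,y]\le q^2\,\mathbb E\|Y^P\|_F^2\le q^3\Bigl(\frac{\tau\lambda^2}N\Bigr)^{k'}. \tag{4}
$$

There are $(1-o(1))N^{k-1}$ paths from $i$ to $j$, and $k+1$ is even. Therefore

$$
\sum_{a,b}\mathbb E\bigl[Z_{ij}(a,b)\,T[\sigma_i,\sigma_j](a,b)\bigr]=(1-o(1))\frac{\operatorname{tr}T^{k+1}}{qN}\ge\frac{\lambda^k}{2qN}. \tag{5}
$$

For the second moment, take distinct paths $P,P'$ from $i$ to $j$. Suppose their intersection has $n$ edges and $u+2$ components, counting isolated common vertices. Each path consists of these common pieces and $u+1$ private pieces. Condition on the modules at the ends of the pieces, and expand the matrix products there. The pieces are then independent. Applying the first part of Eq. (4) to private pieces and the second to common pieces gives

$$
\bigl|\mathbb E\,Y^P(a,b)\,Y^{P'}(a,b)\bigr|\le C^{u+1}\lambda^{2k}\tau^nN^{n-2k}.
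$$

Given $P$, there are at most $(n+1)(2k^3)^uN^{k-1-n-u}$ such paths $P'$. Indeed, each of the $u$ middle components is specified by its length, its direction and its positions in the two paths. The two end components then have at most $n+1$ choices, and $k-1-n-u$ vertices remain free. We sum over $P,n,u$, use $\mathbb E\xi_P\xi_{P'}\le2$, and add the terms $P=P'$, which contribute at most $C\lambda^{2k}\tau^k/N$. The result is

$$
\mathbb E\,Z_{ij}(a,b)^2\le C\lambda^{2k}/N^2. \tag{6}
$$

Associate with $(w,a,b)$ the symmetric function $g(x,y)=\sum_\alpha c_\alpha w_\alpha(a,b)\theta_\alpha(x,y)$. It has zero row sums, and $|g|\le K^2$. By Eqs. (5) and (6), for some $(a,b)$ the variable $U=NZ_{ij}(a,b)/\lambda^k$ satisfies $\mathbb E[Ug(\sigma_i,\sigma_j)]\ge1/C$ and $\mathbb EU^2\le C$. Truncating $U$ at a large constant $\pm M$ loses at most half of this correlation. The truncation equals $\frac12\int_{-M}^M\operatorname{sgn}(U-t)\,dt$. Hence some fixed threshold gives $\mathbb E[S_{ij}g(\sigma_i,\sigma_j)]\ge1/C$, and by symmetry it does so for all $i<j$.

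*The selection succeeds.* Given $\sigma$, the law of $(A'_{ij},A''_{ij})$ is within $O(c^2/N^2)$ of the product of its marginals in total variation. We may therefore replace $A''$ by a graph with the same law that is conditionally independent of $A'$. This changes $O(c^2)=o(N)$ entries in expectation, and each change alters every score by at most $2$.

Given $\sigma$, $A'$ and the colorings, a score is now a sum of independent terms bounded by $2$. Its variance is at most $qK^2N$, and its mean is $(q\eta/N)\sum_{i<j}S_{ij}g(\sigma_i,\sigma_j)$. By Bernstein's inequality and a union bound, with probability $1-o(1)$ all scores are within $o(N)$ of their means. The selected candidate, with its own function $g$, thus satisfies $\mathbb E\sum_{i,j}S_{ij}g(\sigma_i,\sigma_j)\ge N^2/C$.

Finally, $g(x,\sigma_j)=q^{-1}\sum_yg(x,y)(q\mathbf 1[\sigma_j=y]-1)$. So $N^{-1}\sum_jS_{ij}g(\sigma_i,\sigma_j)$ is at most $K^2$ times the overlap of row $i$. ∎

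We turn to Theorem 2. The plan is to split an arbitrary prior into sharply concentrated pieces. If the mean of a piece lies below the threshold $\lambda_{\rm b}=1$, low-degree polynomials fail on that piece, even if all of its points lie far above the threshold. If the mean lies above, the mean itself is a covering estimate.

Call a prior $\nu$ with mean $z$ *$\beta$-concentrated* if

$$
\mathbb E_\nu\,e^{\langle u,\theta-z\rangle}\le e^{\|u\|^2/(4\beta)}\qquad\text{for all }u. \tag{7}
$$

Reweighting a measure to make it concentrated is a familiar idea [12–14]. The version we need follows from the mean-field variational principle, and it does not depend on the dimension.

**Lemma 1.** *Let $\beta>0$ and $t=e^{-4\beta K^2}$. Every prior on $\mathcal P$ can be written as $\mu=\sum_{i\ge1}t(1-t)^{i-1}\nu_i$, where each $\nu_i$ is a $\beta$-concentrated prior on $\mathcal P$.*

*Proof.* The smooth function $\Lambda(z)=\log\mathbb E_\mu e^{2\beta\langle z,\theta\rangle}-\beta\|z\|^2$ tends to $-\infty$ at infinity. Let $z$ be a global maximizer, and let $\nu_1$ have density proportional to $e^{2\beta\langle z,\theta\rangle}$ with respect to $\mu$. Stationarity gives $z=\mathbb E_{\nu_1}\theta$, and the inequality $\Lambda(z+u/(2\beta))\le\Lambda(z)$ is exactly Eq. (7). Since $\|z\|\le K$, the density is at most $1/t$. Thus $\mu=t\nu_1+(1-t)\mu_1$ for a prior $\mu_1$, and we repeat the argument with $\mu_1$. ∎

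**Proposition 1.** *Let $\nu$ be a $\beta$-concentrated prior on $\mathcal P$ whose mean satisfies $\lambda_{\rm b}(z)\le1-\epsilon/2$. If $1\le D\le\min\{\beta/C,N^{1/16}\}$, then $\operatorname{Corr}_D(\nu)^2\le CD^9/N$.*

We use the dual method of Sohn and Wein [4]. Unknown parameters create a new obstacle: every cycle in the network carries information about $\theta$, so disconnected subgraphs no longer drop out. We let the dual certificate depend on $\theta$ and use this freedom to cancel each cycle up to first order in $\theta-z$. What remains is small enough for a Neumann series.

*Proof.* We construct a random variable $h$ such that $\mathbb E[hf]=\mathbb E[\Gamma f]$ for every $f$ of degree at most $D$, and $\mathbb Eh^2\le CD^9/N$. The claim then follows from the Cauchy–Schwarz inequality.

*Step 1: reduction to a linear system.* In this proof, a graph is a set of at most $D$ distinct vertex pairs, each carrying a type in $\{1,\dots,p\}$. Inclusion of graphs respects types. For an edge $e=(i,j,\alpha)$, put

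$$
\pi_e=\frac{c_\alpha}N,\qquad X_e=q\theta_\alpha(\sigma_i,\sigma_j),\qquad \chi_e=\mathbf 1[A_{ij}=\alpha]-\pi_e,
$$

$$
\psi_e=\frac{\mathbf 1[A_{ij}=\alpha]}{1+X_e}-\pi_e\frac{\mathbf 1[A_{ij}=0]}{P_0},\qquad P_0=\Pr(A_{ij}=0\mid\sigma,\theta)\ge1-\frac{qc}N .
$$

A graph used as a superscript denotes the product over its edges. In particular, $c^F=N^{|F|}\pi^F$. The functions $\chi^H$ span the polynomials of degree at most $D$.

Condition on $\sigma$ and $\theta$. Then $\mathbb E\chi_e=\pi_eX_e$ and $\mathbb E\psi_e=0$. For edges on the same vertex pair, $\mathbb E\psi_e\chi_{e'}=\pi_e\mathbf 1[e=e']$. Summing over the types on one pair, we also have

$$
\mathbb E\Bigl(\sum_eu_e\psi_e\Bigr)^2=\sum_e\frac{\pi_eu_e^2}{1+X_e}+\frac{(\sum_e\pi_eu_e)^2}{P_0}\le\frac1{P_0}\sum_e\frac{\pi_eu_e^2}{1+X_e},
$$

because $\sum_e\pi_e(1+X_e)=1-P_0$.

Fix a spanning tree of every connected graph, chosen without regard to types. Let $\underline F$ be the resulting spanning forest of $F$, and let $\operatorname{rk}F=|F\setminus\underline F|$. Averaging over leaves one at a time gives $\mathbb E_\sigma(1+X)^{\underline F}=1$. We take

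$$
h=\sum_Fa_F(\theta)\,(1+X)^{\underline F}\,\psi^F .
$$

Terms supported on different sets of pairs are conditionally orthogonal, and the variance inequality above tensorizes. Since $(1-qc/N)^{-D}\le2$ and $1+X_e\ge\kappa$,

$$
\mathbb Eh^2\le2\,\mathbb E_\theta\sum_F\pi^F\kappa^{-\operatorname{rk}F}a_F(\theta)^2. \tag{8}
$$

The requirement $\mathbb E[h\chi^H]=\mathbb E[\Gamma\chi^H]$ becomes

$$
\mathbb E_\theta\sum_{F\subseteq H}a_F(\theta)M_\theta(H,F)=\gamma_H, \tag{9}
$$

where $M_\theta(H,F)=\mathbb E_\sigma[(1+X)^{\underline F}X^{H\setminus F}]$ and $\gamma_H=\mathbb E[\Gamma X^H]$.

*Step 2: cycle weights.* Write $\theta=z+v$, and let $\theta'=z+v'$ be an independent copy. Put $\rho=(1-\epsilon/2)^2$, $\rho_1=(1+\rho)/2<1$, and

$$
\zeta=\lambda_{\rm iso}(z,v')+\lambda_{\rm iso}(v,z)+\lambda_{\rm iso}(v,v').
$$

Then $\lambda_{\rm iso}(\theta,\theta')\le\rho+\zeta$. With one argument fixed, each entry of the three matrices defining $\zeta$ is a linear functional of $v$ or $v'$ with norm at most $2K$. So Eq. (7) gives $(\mathbb E\zeta^n)^{1/n}\le C\sqrt{n/\beta}$ for all $n\ge1$. When $\beta/D$ is a large enough constant or more, the Cauchy–Schwarz and Minkowski inequalities yield

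$$
\mathbb E\bigl[\zeta^{2n}(\rho+\zeta)^k\bigr]\le(Cn/\beta)^n\rho_1^k\qquad(0\le n,k\le D), \tag{10}
$$

with $0^0=1$.

For a cycle $Q$ with successive types $\alpha_1,\dots,\alpha_k$, we have $\mathbb E_\sigma X^Q=\operatorname{tr}(\theta_{\alpha_1}\cdots\theta_{\alpha_k})$. Expand this trace in $z$ and $v$. Let $\phi_Q(\theta)$ collect the terms with at most one factor $v$, and let $\omega_Q(\theta)$ collect the rest. Sums over types are computed with the identity

$$
\sum_{\rm types}c^Q\operatorname{tr}(u^1_{\alpha_1}\cdots u^k_{\alpha_k})\operatorname{tr}(w^1_{\alpha_1}\cdots w^k_{\alpha_k})=\operatorname{tr}\bigl[T(u^1,w^1)\cdots T(u^k,w^k)\bigr].
$$

In each term arising from $\phi_Q^2$, at most two factors differ from $T(z,z)$. In each term arising from $\omega_Q(\theta)\omega_Q(\theta')$, at least two do. Hence

$$
\sum_{\rm types}c^Q\phi_Q(\theta)^2\le Ck^2\rho^{k-2},\qquad
\Bigl|\sum_{\rm types}c^Q\omega_Q(\theta)\omega_Q(\theta')\Bigr|\le q^2k^2\zeta^2(\rho+\zeta)^{k-2}. \tag{11}
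$$

*Step 3: the coefficients.* For deterministic numbers $d_F$, set

$$
a_F(\theta)=\sum_{\mathcal Q}d_{F\setminus\mathcal Q}\prod_{Q\in\mathcal Q}\bigl(-\phi_Q(\theta)\bigr),
$$

where $\mathcal Q$ ranges over the sets of components of $F$ that are cycles. There are at most $2^{\operatorname{rk}F}$ such sets. Put $B=2/\kappa$ and $\|d\|_*^2=\sum_F\pi^FB^{\operatorname{rk}F}d_F^2$. The complete graph has at most $N^k/(2k)$ cycles of length $k$. By Cauchy–Schwarz and Eqs. (8) and (11),

$$
\mathbb Eh^2\le2\|d\|_*^2\;\mathbb E_\theta\exp\Bigl(B\sum_Q\pi^Q\phi_Q(\theta)^2\Bigr)\le C\|d\|_*^2. \tag{12}
$$

Equation (9) now reads $Gd=\gamma$. Here $G(H,F)=0$ unless $F\subseteq H$, in which case

$$
G(H,F)=\mathbb E_\theta\sum_{\mathcal Q}M_\theta(H,F\cup\mathcal Q)\prod_{Q\in\mathcal Q}\bigl(-\phi_Q(\theta)\bigr). \tag{13}
$$

This sum is over collections of cycles in $H$ that are vertex-disjoint from $F$ and from each other. It remains to show that $G$ is close to the identity and that $\|\gamma\|_*$ is small.

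*Step 4: counting extensions.* Call the vertices of $F$ old and the other vertices of $H$ new. If a new vertex has degree one, averaging over its module annihilates every term in Eq. (13). So assume that all new vertices have degree at least two.

A *free cycle* is a component of $H$ that is a cycle of new vertices. Let $n$ be the number of free cycles. The other edges of $H\setminus F$ split into $s$ *segments*, which are maximal paths, possibly closed, whose interior vertices are new and of degree two. Each end of a segment is either old or one of the $b$ new vertices of degree at least three.

Put $r=s-b$. Since $3b\le2s$, we have $b\le2r$ and $s\le3r$. We call $H$ an $(n,r)$-extension of $F$. The only $(0,0)$-extension is $F$ itself, and $G(F,F)=1$. We use three facts.

(a) We have $\operatorname{rk}H\le\operatorname{rk}F+n+3r$.

(b) A given $H$ is an $(n,r)$-extension of at most $D^n(3D^2)^{3r}$ graphs. Indeed, a segment in $H$ is determined by its first oriented edge and its length.

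(c) Given $F$ and $r\ge1$, the untyped systems of segments, weighted by $1/N$ per edge, have total weight at most $(CD^9/N)^r$. To see this, choose $b$, then the branch vertices in at most $N^b$ ways, the ends in at most $(2D+2)^{2s}$ ways, and the lengths in at most $D^s$ ways. The choices of interior vertices and the edge weights together contribute at most $N^{-s}$.

*Step 5: summing over types.* Fix $F$ and the untyped form of an $(n,r)$-extension, with free cycles of lengths $k_1,\dots,k_n$. The quantity $M_\theta$ factorizes over the components of $H$. A free cycle contributes $\phi_Q+\omega_Q$ to Eq. (13) if it is outside $\mathcal Q$, and $-\phi_Q$ if it is inside. Its total contribution is therefore $\omega_Q$.

Every other cycle in $\mathcal Q$ is a union of segments, which leaves at most $2^s$ choices of $\mathcal Q$. For each choice, fix the modules $\mathbf x$ at the ends of the segments, in one of at most $q^{2s}$ ways. Then average over the interiors of the segments outside $\mathcal Q$. This writes $G(H,F)$ as a signed sum of at most $(2q^2)^s$ terms of the form

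$$
\mathbb E_\theta\Bigl[\;\prod_{Q\text{ free}}\omega_Q\;\cdot\;\prod_{S\text{ outside }\mathcal Q}q\,\theta_S(\mathbf x)\;\cdot\;R\prod_{Q\in\mathcal Q}\phi_Q\Bigr].
$$

Here $\theta_S(\mathbf x)$ is the entry selected by $\mathbf x$ in the product of the matrices $\theta_\alpha$ along the segment $S$, and

$$
R=\mathbb E_\sigma\bigl[(1+X)^{\underline{F\cup\mathcal Q}}\,\mathbf 1[\sigma\text{ agrees with }\mathbf x]\bigr]\in[0,1].
$$

The three groups of factors depend on the types of disjoint sets of new edges. Square the term using the copy $\theta'$, multiply by $c^{H\setminus F}$, and sum over these types. The first group is bounded by the second part of Eq. (11). In the second group, a segment of length $k$ gives $q^2$ times an entry of $T(\theta,\theta')^k$, which is at most $q^2(\rho+\zeta)^k$ in absolute value. The third group gives at most $C^s$, by Cauchy–Schwarz and the first part of Eq. (11). Now Eq. (10) shows that

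$$
\sum_{\rm types}c^{H\setminus F}G(H,F)^2\le C^s\,(Cn/\beta)^n\prod_{i=1}^nk_i^2\rho_1^{k_i-2}.
$$

We next sum over untyped forms with weight $N^{-|H\setminus F|}$. The free cycles contribute at most $\frac1{n!}\bigl(\sum_{k\ge3}k\rho_1^{k-2}\bigr)^n$, and fact (c) handles the segments. Since $n^n\le e^nn!$,

$$
\sum_{(n,r)\text{-extensions }H}\pi^{H\setminus F}G(H,F)^2\le(C/\beta)^n\,(CD^9/N)^r. \tag{14}
$$

*Step 6: inversion.* Let $G_{n,r}$ be the part of $G$ supported on $(n,r)$-extensions. Apply Cauchy–Schwarz to the sum over $F$ using fact (b), and then use fact (a) and Eq. (14). This gives

$$
\|G_{n,r}d\|_*^2\le(CD/\beta)^n\,(CD^{15}/N)^r\,\|d\|_*^2 .
$$

Under our assumptions on $D$, the norms of the parts with $(n,r)\ne(0,0)$ sum to at most $1/2$. Hence $Gd=\gamma$ has a solution with $\|d\|_*\le2\|\gamma\|_*$.

Finally, $\gamma_H=0$ unless $H$ contains vertices $1$ and $2$ and all its other vertices have degree at least two. Such an $H$ is an extension of the empty graph with $1$ and $2$ declared old, and it has $r\ge1$. Facts (a) and (c) still hold. Repeat Step 5 with $\mathcal Q$ empty and with $R=\mathbb E[\Gamma\,\mathbf 1[\sigma\text{ agrees with }\mathbf x]]\in[-1,1]$. A free cycle of length $k$ now gives $|\operatorname{tr}T(\theta,\theta')^k|\le q^2(\rho+\zeta)^k$. Using the case $n=0$ of Eq. (10), we obtain

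$$
\|\gamma\|_*^2\le\sum_{n\ge0}\sum_{r\ge1}\frac{C^n}{n!}\Bigl(\frac{CD^9}N\Bigr)^r\le\frac{CD^9}N .
$$

Together with Eq. (12), this proves the proposition. ∎

*Proof of Theorem 2.* Apply Lemma 1 with $\beta=C_0D$ for a large constant $C_0$, and write $t_i=t(1-t)^{i-1}$. By Cauchy–Schwarz,

$$
\operatorname{Corr}_D(\mu)^2\le\sum_it_i\operatorname{Corr}_D(\nu_i)^2 .
$$

The pieces with $t_i<t/N$ have total weight less than $1/N$. By Proposition 1, the pieces whose mean has $\lambda_{\rm b}\le1-\epsilon/2$ contribute at most $CD^9/N\le CN^{-7/16}$. Since every correlation is at most one, it suffices to show that, for each remaining piece, $W$ covers $\theta\sim\nu_i$ with probability at least $1/4$.

Let $z$ be the mean of such a piece, and let $\delta>0$ be a small constant. Take a unit vector $\xi$ with $|\xi^\top T(z,z)\xi|=\lambda_{\rm b}(z)^2$. The functional $\theta\mapsto\xi^\top T(z,\theta)\xi$ has norm at most $K$. So, by Eq. (7),

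$$
\lambda_{\rm iso}(z,\theta)\ge\lambda_{\rm b}(z)^2-\delta
$$

with probability at least $1-e^{-\beta\delta^2/K^2}$. This is at least $1/2$ when $C_0$ is large.

On this event, any $w\in\mathcal P$ with $\|w-z\|\le\delta$ satisfies

$$
|\lambda_{\rm b}(w)^2-\lambda_{\rm b}(z)^2|\le2K\delta,\qquad \lambda_{\rm iso}(w,\theta)\ge\lambda_{\rm b}(w)^2-4K\delta .
$$

Because $\lambda_{\rm b}(z)>1-\epsilon/2$, such a $w$ covers $\theta$ at level $1-\epsilon$ when $\delta$ is small.

We find such a $w$ by Maurey's sampling argument [15]. The average of $m=\lceil4K^2/\delta^2\rceil$ draws from $\nu_i$ has mean squared distance at most $K^2/m$ from $z$. It is thus within $\delta$ of $z$ with probability at least $3/4$. Since $\mu\ge(t/N)\nu_i$, the average of $m$ draws from $\mu$ is within $\delta$ of $z$ with probability at least $\frac34(t/N)^m$. A list of at least $(N/t)^m=(Ne^{4C_0K^2D})^m$ averages therefore contains one with probability at least $1-e^{-3/4}>1/2$. The list is independent of $\theta$, which gives the required $1/4$. ∎

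We can now describe the phase diagram of efficient detection. For a set $\Theta\subseteq\mathcal P$, let $L_\ell(\Theta)$ be the least size of a list that covers all of $\Theta$ at level $\ell$, or $\infty$ if there is none.

**Corollary 1.** *If $\log L_{1+\epsilon}(\Theta)=o(N)$, then an algorithm supplied with a shortest list detects the modules for all $\theta\in\Theta$ in time $L_{1+\epsilon}(\Theta)N^C$. Conversely, if $1\le D\le N^{1/16}$ and $L_{1-2\epsilon}(\Theta)>(Ne^D)^C$, then some prior on $\Theta$ has $\operatorname{Corr}_D^2\le N^{-1/3}$.*

*Proof.* The first claim is Theorem 1. For the second, take an $\epsilon/(2K)$-net inside $\Theta$ with at most $e^{Cp}$ points. A list that covers the net at level $1-\epsilon$ covers $\Theta$ at level $1-2\epsilon$. Suppose every prior on $\Theta$ has $\operatorname{Corr}_D^2>N^{-1/3}$. Apply Theorem 2 to the uniform prior on the net points not yet covered. Some realization of its list covers a fraction at least $N^{-1/3}/8$ of them. After $N^2$ rounds no point remains, which contradicts the assumption once $C$ is large enough. ∎

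For $q=2$, the parameters that a list does not cover form an intersection of slabs tangent to the ellipsoid $\|\theta\|=\ell$. Conversely, consider a closed half-space at distance at least $\ell$ from the origin. Its intersection with $\mathcal P$ is covered by the point of least norm in that intersection. Thus, within a factor of two, $L_\ell(\Theta)$ is the least number of facets of a polyhedron that contains the ellipsoid and whose interior avoids $\Theta$. The polytope predicted for the EM algorithm in Ref. [1] is one such polyhedron around the ellipsoid.

The next corollary shows how many edge types can be exploited.

**Corollary 2.** *(i) If $p=O(\log N)$, one polynomial-time algorithm detects the modules for all $\theta\in\mathcal P$ with $\lambda_{\rm b}(\theta)\ge1+2\epsilon$. If $p=o(N)$, time $e^{O(p)}N^C$ suffices.*

*(ii) Let $p/\log N\to\infty$ and $c_\alpha=c/p$, with $c$ fixed and $K^2\ge qc$. Let the $\theta_\alpha$ be independent draws from a fixed law with mean $\bar\theta$. If $c\|\bar\theta\|_{\rm op}^2>1$, the modules can be detected in polynomial time. If $c\|\bar\theta\|_{\rm op}^2\le(1-\epsilon)^2$, then $\operatorname{Corr}_D\to0$ for $D\le\min\{p/C,N^{1/16}\}$.*

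*Proof.* For (i), take the points of a cubic grid of mesh $\delta/\sqrt{\dim\mathcal P}$ in the ball of radius $K+\delta$, and project them onto $\mathcal P$. This gives a $\delta$-net with $e^{O(p)}$ points. For a small constant $\delta$, the point nearest to $\theta$ covers it at level $1+\epsilon$.

For (ii), the mean $z=(\bar\theta,\dots,\bar\theta)$ has $\lambda_{\rm b}(z)^2=c\|\bar\theta\|_{\rm op}^2$. By the law of large numbers, $\lambda_{\rm iso}(z,\theta)\to\lambda_{\rm b}(z)^2$ in probability. So above the threshold, Theorem 1 applies to $W=\{z\}$ with a suitable margin. By Hoeffding's lemma [16], the prior is $p/(2qc)$-concentrated. So below the threshold, Proposition 1 applies. ∎

The threshold in (i) is sharp for low-degree polynomials, since a point mass is $\beta$-concentrated for every $\beta$. The threshold in (ii) is that of the network with its edge types erased. Yet for $p=o(N)$, part (i) shows that a slower search succeeds as soon as $c\|\mathbb E\,\theta_\alpha\otimes\theta_\alpha\|_{\rm op}>1$, which can be a much weaker condition.

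Finally, we return to the comparison between a higher-order network and its lower-order counterpart. Let $q=2$, and fix $c_0>0$ and $\vartheta\in(0,1)$ with $K^2=c_0\vartheta^2>1$. Take $p_0$ informative types, each with $c_\alpha=c_0/p_0$ and $q\theta_\alpha(1,1)=\vartheta$. On these types alone, detection takes polynomial time. Now add types with the same average degree and $\theta_\alpha=0$, up to a total of $p\ge2K^2p_0$, and shuffle the names of the types uniformly. This leaves $\lambda_{\rm b}(\theta)$ unchanged.

**Corollary 3.** *Put $I=p_0\log(p/p_0)$. If $I=o(N)$, the modules of the enlarged network can be detected in time $e^{O(I)}N^{O(1)}$. If $I/\log N\to\infty$, then $\operatorname{Corr}_D\to0$ for $D\le\min\{I/C,N^{1/16}\}$.*

*Proof.* There are $\binom p{p_0}=e^{O(I)}$ possible parameters, and each covers itself at level $K$. This proves the first claim.

For two independent draws, $\langle\theta,\theta'\rangle$ is $K^2$ times the fraction of informative types that they share. Hoeffding's bound for sampling without replacement [16] says that this fraction exceeds $x>p_0/p$ with probability at most $e^{-p_0\,\mathrm{KL}(x\,\|\,p_0/p)}$, where $\mathrm{KL}$ is the binary relative entropy. Since $p_0/p\le1/(2K^2)$, it follows that $\Pr(\langle\theta,\theta'\rangle>3/4)\le e^{-I/C}$.

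Let a half-space at distance $0.9$ from the origin have prior mass $M>0$. The conditional mean of $\theta$ in it has squared norm at least $0.81$. Hence $0.81\le3/4+K^2e^{-I/C}/M^2$. A single estimate therefore covers mass at most $Ce^{-I/C}$ at level $0.9$. Theorem 2 with $\epsilon=0.1$ and a union bound finish the proof. ∎

In summary, the cost of unknown parameters is the number of estimates needed to cover them. With a fixed number of edge types, a bounded list brings the phase boundary arbitrarily close to the known-parameter threshold, so the infeasibility predicted in Ref. [1] can be avoided. With many types it can affect every polynomial of logarithmic degree, and even uninformative types can cause it. Our lower bounds are unconditional for low-degree polynomials. For general algorithms they are evidence only, and the low-degree heuristic is known to have exceptions [17]. The analysis leaves open the critical level $\ell=1$ and the regimes in which $q$ or $K$ grows with $N$.
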